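# Deriving the Principle of Maximum Causal Entropy from Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum causal entropy is a standard model of noisy sequential behavior. However, its usual justifications start from log-loss, an entropy bonus, or Gumbel noise. This work derives it from assumptions that mention neither entropy nor dynamic programming. We prove that every way of valuing finite decision problems that adds over unrelated tasks, and never decreases when rewards, options, or information are added, is a unique mixture of soft Bellman recursions. Using this classification, we show that an agent obeying four consistency axioms either follows a maximum causal entropy policy or acts exactly optimally. If the axioms hold only up to a constant factor, so does the conclusion, at every horizon. We also show that maximum causal entropy determines when one environment can replace another over many repetitions.

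## 1. Introduction

The classical principle of maximum entropy is supported by theorems showing it to be the only consistent rule of its kind (Shore & Johnson, 1980; Csiszár, 1991). Ziebart et al. (2010) extended the principle to interaction. They justified the extension by worst-case log-loss and argued against a rival, the latent conditional random field (CRF). A third model takes a softmax of optimal action values (Ramachandran & Amir, 2007). The choice of model affects which rewards are inferred (Skalse & Abate, 2023), and the justification of causal entropy has been questioned (Janzing, 2021). We ask which models are possible at all, and what singles out this one.

Earlier derivations of sequential models build the recursion into their assumptions. Rust (1987) adds Gumbel shocks to a dynamic program. Ortega & Braun (2013) charge an information cost at each node. Fudenberg & Strzalecki (2015) and Kupper & Schachermayer (2009) take recursivity or time consistency as an axiom.

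Additivity has recently proved to be a powerful axiom in static settings. Mu et al. (2024) show that monotone additive statistics of a lottery are mixtures of exponential means. Sandomirskiy & Tamuz (2023) show that independence across unrelated decisions forces a logit rule with an additive utility. These two results are the closest to ours. They leave open what an additive utility can be when choices and observations alternate.

This work answers that question (Theorem 1). The main new step is that the Bellman recursion is itself a consequence of additivity and monotonicity: every extreme valuation satisfies one. The three models above turn out to belong to a single family of recursions, whose mixtures exhaust the possibilities. We then derive a uniqueness theorem for maximum causal entropy (Theorem 2) and an operational meaning for its optimal value (Theorem 3).

## 2. Additive Valuations

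We define decision problems and their improvements, state the classification, and prove it in three steps.

### 2.1. Preliminaries

A *problem* is a finite tree with unordered children and three kinds of node:

- a leaf $f\in\mathbb R^d$, $d\ge1$, giving the feature counts of the trajectory;
- a choice node $X_1\oplus\dots\oplus X_k$;
- a chance node $\langle p_1:X_1,\dots,p_k:X_k\rangle$, with positive probabilities $p_i$.

Every finite influence diagram with perfect recall unrolls into such a tree, with hidden variables drawn at a last chance node. This includes finite Markov decision processes of finite horizon, whether fully or partially observed. Signs are chosen so that each feature is weakly desirable.

We write $X+f$ for $X$ with $f$ added to every leaf. A scalar $t$ used as a leaf means $(t,\dots,t)$. Let $[k]$ be a choice among $k$ leaves $0$, and let $U=1\oplus1$.

The *product* $XY$ is task $X$ followed by the unrelated task $Y$: each leaf $f$ of $X$ is replaced by $Y+f$. It is associative and has identity $0$. Writing $N(X_i)_i$ for a node $N$ of either kind with children $X_i$,

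$$N(X_i)_i\,Y=N(X_iY)_i. \tag{1}$$

We write $X\preceq Y$ if $Y$ is obtained from $X$ by finitely many of the following edits, applied to any subtrees.

- **E1 (reward).** Raise a coordinate of a leaf.
- **E2 (options).** Add a child to a choice node.
- **E3 (information).** Replace $\bigoplus_a\langle p_s:X_{a,s}\rangle_s$ by $\langle p_s:\bigoplus_aX_{a,s}\rangle_s$, so that $s$ is seen before $a$ is chosen.
- **E4 (redrawing, in either direction).** Remove a node with one child. Merge a node with a child of the same kind, multiplying probabilities at chance nodes. Merge identical children of a chance node, adding their probabilities.

Inspecting the edits shows that $X\preceq Y$ implies $XZ\preceq YZ$ and $ZX\preceq ZY$. Also, $U^n$ is a redrawing of $[2^n]+n$. For each $X$ and all large $n$,

$$-n\preceq X\preceq U^n. \tag{2}$$

Equation 2 follows by induction on depth, replacing all children of the root by a common bound.

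**Definition.** A *valuation* is a real function $\Phi$ on problems that is monotone under $\preceq$ and satisfies $\Phi(XY)=\Phi(X)+\Phi(Y)$.

The optimal expected reward is an example. The definition does not require the value of a tree to be determined by the values of its subtrees.

### 2.2. Soft Bellman Recursions and Causal Entropy

For a finitely supported law $\nu$ on $\mathbb R$, let $K_\gamma(\nu)=\gamma^{-1}\log E_\nu[e^{\gamma v}]$. At $\gamma=0,-\infty,+\infty$ this means the mean, minimum, and maximum. For $\theta\ge0$, $\tau\ge0$, and $\gamma\in[-\infty,\infty]$, define $V=V_{\theta,\tau,\gamma}$ by

$$
\begin{aligned}
V(f)&=\theta^\top f,\\
V\Big(\bigoplus_iX_i\Big)&=\tau\log\sum_ie^{V(X_i)/\tau},\\
V(\langle p_i:X_i\rangle_i)&=K_\gamma\Big(\sum_ip_i\delta_{V(X_i)}\Big).
\end{aligned} \tag{3}
$$

The second line is a maximum when $\tau=0$. Choosing child $X_i$ with probability proportional to $e^{V(X_i)}$ gives the models in Table 1.

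*Table 1. Behavior models within the family of Equation 3.*

| Model | $\tau$ | $\gamma$ |
|---|---|---|
| Maximum causal entropy (MaxCausalEnt) | 1 | 0 |
| Latent CRF | 1 | 1 |
| Softmax of optimal action values | 0 | 0 |

Let $P_\theta$ be the MaxCausalEnt policy. Let $H(Q)$ be the causal entropy of a policy $Q$, the expected sum of its action entropies along a trajectory. Telescoping Equation 3 gives, for trajectory distributions on $X$ and any $\theta\in\mathbb R^d$,

$$\mathrm{KL}(Q\,\|\,P_\theta)=V_{\theta,1,0}(X)-\theta^\top E_Q[f]-H(Q). \tag{4}$$

By rescaling and continuity, $V_{\theta,\tau,0}(X)=\max_Q\{\theta^\top E_Q[f]+\tau H(Q)\}$.

Each $V$ is additive, because both aggregators commute with adding a constant. Each respects E1, E2, and E4, and also E3 when $\tau=0$.

When $\tau>0$, E3 says that the power mean with exponent $\gamma\tau$ is superadditive. This holds for $\gamma\tau\le1$ by the reverse Minkowski inequality. It fails for $\gamma\tau>1$ on the vectors $(1,2)$ and $(2,1)$ with equal probabilities. The latent CRF lies on the boundary $\gamma\tau=1$, where information has no value.

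Normalizing by $V(U)=1$, we obtain the compact parameter set

$$\Omega=\{(\theta,\tau,\gamma):\ \theta\ge0,\ \tau\ge0,\ \|\theta\|_1+\tau\log2=1,\ \text{and }\gamma\le1/\tau\text{ if }\tau>0\}.$$

For each $X$, the map $\omega\mapsto V_\omega(X)$ is continuous on $\Omega$. These maps separate points, since $\omega$ can be read from the values of the leaves, of $[2]$, and of $\langle\frac12:U,\frac12:0\rangle$.

**Theorem 1.** *A function $\Phi$ is a valuation if and only if there is a finite nonnegative Borel measure $\mu$ on $\Omega$ such that*

$$\Phi(X)=\int_\Omega V_\omega(X)\,d\mu(\omega)\quad\text{for every problem }X.$$

*The measure is unique.*

### 2.3. Reordering Unrelated Tasks

A *$Z$-swap* replaces a subtree $ZY$ by $YZ$, or the reverse. Such swaps can move a factor $Z$ to any position in a product, by first moving it to the end. We show that they never affect a valuation. The slightly weaker hypotheses below are needed in Section 3.

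**Lemma 1.** *Suppose $\Phi$ is monotone, $\Phi(X^n)=n\Phi(X)$, and $|\Phi(XY)-\Phi(X)-\Phi(Y)|$ is uniformly bounded. Then swaps preserve $\Phi$, and $\Phi$ is a valuation.*

*Proof.* Since $(XY)^{n+1}=X(YX)^nY$, letting $n\to\infty$ gives $\Phi(XY)=\Phi(YX)$. For swaps inside a tree, we use induction on the depth of $Z$. If $Z$ is a leaf, then $ZY=YZ$.

Let $Z=N(Z_j)_j$. For any node $N'$, consider the following replacement, made anywhere in a tree:

$$Z\,N'(Y_i)_i\ \longrightarrow\ N'(ZY_i)_i. \tag{5}$$

By Equation 1 and $Z_j$-swaps, which preserve $\Phi$ by induction, the two sides become

$$N\big(N'(Y_iZ_j)_i\big)_j\qquad\text{and}\qquad N'\big(N(Y_iZ_j)_j\big)_i.$$

These are related by E4 if the nodes are of the same kind, and by E3 otherwise. So step (5) never raises $\Phi$ if $N$ is a chance node, and never lowers it if $N$ is a choice node.

A *cut* of $X$ is a set of nodes meeting each root-to-leaf path once. Inserting $Z$ at a cut replaces each subtree $Y$ rooted there by $ZY$. Steps of the form (5) lead from $ZX$, through any given cut, to $XZ$. Along the way $\Phi$ moves in only one direction, and its two end values are equal. Hence every cut gives the value $\Phi(XZ)$.

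Now let $X$ contain a subtree $YZ$, and let $X'$ have $ZY$ in its place. Insert $Z$ into $X$ at the cut formed by that subtree's root and all leaves outside it. The result is $X'Z$, so $\Phi(X'Z)=\Phi(XZ)$.

This equality extends to any two problems joined by finitely many $Z$-swaps, in particular to $X^n$ and $X'^n$. Thus $n\Phi(X)-n\Phi(X')$ is bounded, and $\Phi(X)=\Phi(X')$. This completes the induction.

Finally, swaps turn $(XY)^n$ into $X^nY^n$. Dividing their values by $n$ proves additivity. □

### 2.4. Extreme Valuations Are Recursive

Let $\sqsubseteq$ be the preorder generated by E1–E4 and swaps. Up to the resulting equivalence, problems form a commutative monoid whose product respects $\sqsubseteq$. Let $G$ be its group of formal differences, preordered by

$$X-Y\le X'-Y'\iff XY'Z\sqsubseteq X'YZ\ \text{ for some }Z.$$

By Lemma 1, valuations are exactly the monotone homomorphisms $G\to\mathbb R$. By Equation 2, every element of $G$ lies between $-nU$ and $nU$ for some $n$. So a valuation with $\Phi(U)=0$ vanishes. The valuations with $\Phi(U)=1$ form a convex set $\mathcal K$ that is compact under pointwise convergence.

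We use the Hahn–Banach theorem in the following form, obtained by tensoring with $\mathbb Q$. Call a real function $q$ on an abelian group *sublinear* if it is subadditive and $q(ng)=nq(g)$ for $n\ge1$. Then for each $g_0$ there is an additive $L\le q$ with $L(g_0)=q(g_0)$.

The first half of the next proof is a standard duality argument for ordered groups (see Goodearl, 1986). The second half converts it into a recursion.

**Lemma 2.** *If $\Phi$ is an extreme point of $\mathcal K$, then every node $N$ satisfies*

$$\Phi(N(X_i)_i)-\Phi(N(Y_i)_i)\le\max_i\,[\Phi(X_i)-\Phi(Y_i)].$$

*Proof.* Let $N$ have $k$ children. On $G^k$, define the finite sublinear function

$$q(g_1,\dots,g_k)=\inf\{\Phi(h)/m:\ m\ge1,\ h\in G,\ h\ge mg_i\text{ for all }i\}.$$

Take an additive $L\le q$ that equals $q$ at $(X_i-Y_i)_i$, and write $L(g)=\sum_iL_i(g_i)$.

Since $q(g)\le0$ when all $g_i\le0$, each $L_i$ is a valuation. Since $q(h,\dots,h)\le\Phi(h)$ for both $h$ and $-h$, we have $\sum_iL_i=\Phi$. Extremality gives $L_i=\lambda_i\Phi$ for a probability vector $\lambda$. Therefore $q((X_i-Y_i)_i)\le\Delta$, where $\Delta$ is the maximum in the statement.

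Fix $\eta>0$. By the definition of $q$, there are an integer $m$ and problems $C,D$ with

$$X_i^mC\sqsubseteq Y_i^mD\ \text{ for all }i,\qquad\Phi(D)-\Phi(C)\le m(\Delta+\eta).$$

The auxiliary factors $Z$ from the order on $G$ have been absorbed into both $C$ and $D$. By Equation 2, some power $E$ of $U$ satisfies $X_i\sqsubseteq Y_iE$ for all $i$.

Let $n=m(r+k)$. Every word $w\in\{1,\dots,k\}^n$ contains $r$ disjoint groups of $m$ equal letters, with $mk$ letters left over. Writing $X_w=X_{w_1}\cdots X_{w_n}$, we get

$$X_wC^r\sqsubseteq Y_wD^rE^{mk}.$$

By Equation 1 and swaps, $(N(X_i)_i)^n$ is equivalent to the tree with $n$ levels of $N$-nodes whose branch $w$ ends in $X_w$. Applying the last inequality on every branch gives

$$(N(X_i)_i)^n\,C^r\sqsubseteq(N(Y_i)_i)^n\,D^rE^{mk}.$$

Apply $\Phi$ and divide by $n$. Letting $r\to\infty$ and then $\eta\to0$ proves the lemma. □

In particular, an extreme valuation of a tree depends only on the root node and the values of its children.

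### 2.5. Identifying the Recursion

The next lemma is a variant of the Kolmogorov–Nagumo–de Finetti characterization of means (Hardy et al., 1952). We include a proof because strict monotonicity is not available.

**Lemma 3.** *Let $\kappa$ be a real function of finitely supported laws on $\mathbb R$. Suppose that it is monotone under stochastic dominance, commutes with translations, and satisfies $\kappa(\delta_v)=v$ and*

$$\kappa\Big(\sum_ip_i\nu_i\Big)=\kappa\Big(\sum_ip_i\delta_{\kappa(\nu_i)}\Big). \tag{6}$$

*Then $\kappa=K_\gamma$ for some $\gamma\in[-\infty,\infty]$.*

*Proof.* Equation 6 and translation make $\kappa$ additive under convolution. Put $\beta_p=p\delta_0+(1-p)\delta_1$ and $c=\kappa(\beta_{1/2})\in[0,1]$.

Suppose $c=0$. Since $\beta_{p/2}=\frac12\beta_p+\frac12\delta_1$, Equation 6 gives $\kappa(\beta_{2^{-j}})=0$ for all $j\ge1$. A law on $[0,n]$ with an atom at $0$ is dominated by the $n$-fold convolution of $\beta_{2^{-j}}$ for large $j$. Hence $\kappa$ is the minimum. By reflection, $c=1$ gives the maximum.

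Otherwise choose the finite $\gamma$ with $K_\gamma(\beta_{1/2})=c$. Let $\psi(v)=(e^{\gamma v}-1)/\gamma$, or $\psi(v)=v$ if $\gamma=0$. We claim that $E_\nu[\psi]>0$ implies $\kappa(\nu)\ge-1$.

Such a $\nu$ is a finite mixture of nonnegative point masses and laws $p\delta_a+(1-p)\delta_{-b}$ with $a,b>0$ and positive $\psi$-mean. To obtain the mixture, divide each atom among the atoms of opposite sign, if any, in proportion to their contributions to $E_\nu|\psi|$. By Equation 6 it suffices to treat one two-point law, and we may assume $b>1$.

Run a walk from $0$ with equally likely steps $-c$ and $1-c$. Stop it on leaving $(1-b,a)$, or at time $n$. Its final position $S$ lies in $(-b,a+1)$. By backward induction with Equation 6, the law of $S$ has $\kappa=0$.

The image of the walk under $\psi$ is a martingale, so

$$0=E[\psi(S)]\ge P(S\ge a)\,\psi(a)+P(S<a)\,\psi(-b).$$

Thus $P(S\ge a)\le p_0$ for some $p_0<p$ independent of $n$. The probability of not having exited tends to zero, so $P(S>1-b)\le p$ for large $n$. The two-point law then dominates the law of $S-1$, which proves the claim.

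Translation now gives $\kappa\ge K_\gamma-1$, and reflection gives $\kappa\le K_\gamma+1$. Applying these bounds to convolution powers yields $\kappa=K_\gamma$. □

*Proof of Theorem 1.* Let $\Phi$ be an extreme point of $\mathcal K$. On leaves it is additive and monotone, so $\Phi(f)=\theta^\top f$ with $\theta\ge0$. Since $[k][l]$ is a redrawing of $[kl]$, placing $k^n$ between consecutive powers of two gives $\Phi([k])=\tau\log k$ with $\tau\ge0$. The normalization reads $\|\theta\|_1+\tau\log2=1$.

*Choice nodes.* If $\tau>0$, put $k_i=\lceil me^{\Phi(X_i)/\tau}\rceil$. Then $\Phi([k_i])-\Phi(X_i[m])\to0$ as $m\to\infty$. Lemma 2, used in both directions, gives

$$\Phi\Big(\bigoplus_iX_i\Big)=\lim_{m\to\infty}\tau\log\frac{\sum_ik_i}{m}=\tau\log\sum_ie^{\Phi(X_i)/\tau}.$$

If $\tau=0$, let $X_1$ have the largest value among the $k$ children. Then E2 and Lemma 2 give $\Phi(X_1)\le\Phi(\bigoplus_iX_i)\le\Phi([k]X_1)=\Phi(X_1)$.

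*Chance nodes.* The group $\Phi(G)$ is dense in $\mathbb R$, because it contains every $\theta^\top f$ and every $\tau\log(k/l)$. Finitely many of its elements can be written $v_i=\Phi(X_i)-\Phi(Z)$ with a common $Z$. Define

$$\kappa_p(v)=\Phi(\langle p_i:X_i\rangle_i)-\Phi(Z).$$

Given also $v_i'=\Phi(X_i')-\Phi(Z')$, apply Lemma 2 to the children $X_iZ'$ and $X_i'Z$. This gives $\kappa_p(v)-\kappa_p(v')\le\max_i(v_i-v_i')$. So $\kappa_p$ is well defined, extends continuously to all real $v$, is monotone, and commutes with translations.

By E4 and continuity, $\kappa_p(v)$ depends only on the law $\sum_ip_i\delta_{v_i}$, fixes point masses, and satisfies Equation 6. Splitting atoms along a monotone coupling gives monotonicity under stochastic dominance. Lemma 3 now shows that $\Phi=V_{\theta,\tau,\gamma}$, and E3 places these parameters in $\Omega$.

*Mixtures.* The mixtures of the $V_\omega$ under probability measures form a compact convex subset of $\mathcal K$ containing every extreme point. By the Krein–Milman theorem, this subset is all of $\mathcal K$. Rescaling gives the general case.

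*Uniqueness.* The uniform closure of the functions $\omega\mapsto(V_\omega(X)-V_\omega(Y))/n$ is a vector space that contains the constants and separates points. It is closed under positive parts, because

$$V_\omega(X^m\oplus Y^m)/m\to\max\{V_\omega(X),V_\omega(Y)\}$$

uniformly on $\Omega$. By the lattice form of the Stone–Weierstrass theorem, it is all of $C(\Omega)$. Hence $\Phi$ determines $\mu$. □

## 3. Applications

We apply Theorem 1 to three questions: (1) which behavior models are consistent; (2) when feature matching recovers behavior; and (3) when one environment can replace another.

### 3.1. Consistent Behavior Models

#### 3.1.1. Axiomatic Formulation

A *prediction* is a menu of problems $(X_1,\dots,X_k)$ together with a probability vector $\rho$. A *behavior model* is a set of predictions containing at least one for every menu. Several are allowed, so behavior may depend on time, history, or forgone options. A policy *follows* the model if it uses one of the model's predictions at every choice node.

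Fix a slack $\varepsilon\ge0$, which need not be small. Write $x\approx y$ for $e^{-\varepsilon}y\le x\le e^\varepsilon y$.

**Axiom 1 (dominance).** In every prediction, $X_i\preceq X_j$ implies $\rho_i\le e^\varepsilon\rho_j$.

**Axiom 2 (unrelated tasks).** Given predictions $\rho$ for $(X_i)_i$ and $\sigma$ for $(Y_j)_j$, some prediction for $(X_iY_j)_{i,j}$ has probabilities $\approx\rho_i\sigma_j$.

**Axiom 3 (regrouping).** For all $X_1,\dots,X_k,Y$, there are predictions $\rho$ for $(X_1,\dots,X_k,Y)$ and $\sigma$ for $(\bigoplus_iX_i,Y)$ with $\sigma_1\approx\rho_1+\dots+\rho_k$ and $\sigma_2\approx\rho_{k+1}$.

**Axiom 4 (no wishful thinking).** For every $X$, some prediction for the menu $\big(\langle\tfrac12:XX,\tfrac12:0\rangle,\ \langle\tfrac12:X,\tfrac12:X\rangle\big)$ has $\rho_1\approx\rho_2$.

Axiom 2 is the decomposability condition of Sandomirskiy & Tamuz (2023). Axiom 3 says that splitting a decision into two consecutive steps does not change its outcome, in the spirit of Luce (1959).

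In Axiom 4 the agent calls a fair coin and wins $X$ if correct. Heads also brings a second copy of $X$, whichever side was called. That side prize should not draw the agent toward calling heads.

#### 3.1.2. Uniqueness of Maximum Causal Entropy

Say that a model *tracks* $\Phi$ if every prediction has full support and satisfies

$$\Big|\log\frac{\rho_i}{\rho_j}-\Phi(X_i)+\Phi(X_j)\Big|\le2\varepsilon\quad\text{for all }i,j.$$

Each $\rho_i$ is then within a factor $e^{2\varepsilon}$ of $e^{\Phi(X_i)}/\sum_je^{\Phi(X_j)}$.

**Theorem 2.** *Let a behavior model satisfy Axioms 1 and 2.*

*(a) If all its predictions have full support, it tracks a mixture $\int V_\omega\,d\mu$.*

*(b) If it satisfies Axiom 3, there are $\theta\ge0$ and $\gamma$ for which one of the following holds. Either the model tracks $V_{\theta,1,\gamma}$ and $\gamma\le1$, or $\theta\ne0$ and every prediction is supported on maximizers of $V_{\theta,0,\gamma}$.*

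*(c) If it satisfies Axioms 3 and 4, then $\gamma=0$. Thus the model either is within a factor $e^{2\varepsilon}$ of the MaxCausalEnt policy $P_\theta$ at every decision of every problem, or takes only actions that are optimal for the expected reward $\theta^\top E[f]$.*

Conversely, substitution shows that MaxCausalEnt satisfies all four axioms with $\varepsilon=0$. The softmax of optimal action values fails only Axiom 3. The latent CRF fails only Axiom 4.

We first extract a valuation from comparisons. The limiting argument is due to Hyers (1941), and its use for approximate logit choice follows Sandomirskiy & Tamuz (2023). Lemma 1 lets it work for our noncommutative product.

**Lemma 4.** *Let $\mathcal R$ be a set of triples $(X,Y,\ell)$ with $\ell$ real. Suppose there are constants $\eta,B\ge0$ such that:*

1. *if $(X,Y,\ell),(X',Y',\ell')\in\mathcal R$, then $(XX',YY',\ell'')\in\mathcal R$ for some $\ell''\ge\ell+\ell'-\eta$;*
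2. *if $(X,Y,\ell)\in\mathcal R$ and $X\preceq Y$, then $\ell\le B$;*
3. *for each $X$ there are $(X,0,\ell),(0,X,\ell')\in\mathcal R$ with $\ell+\ell'\ge-B$.*

*Then some valuation satisfies $\ell\le\Phi(X)-\Phi(Y)+\eta$ on all of $\mathcal R$.*

*Proof.* Fix triples as in condition 3, and let $\varphi(X)$ be the number $\ell$ there. Below, $O(1)$ depends only on $\eta$ and $B$.

Multiply the triples for $(X,0)$, $(Y,0)$, and $(0,XY)$, and apply condition 2. Doing the same for the reversed pairs shows that $\varphi(XY)=\varphi(X)+\varphi(Y)+O(1)$. Multiplying those for $(X,0)$ and $(0,Y)$ shows that $X\preceq Y$ implies $\varphi(X)\le\varphi(Y)+O(1)$.

Hence $\Phi(X)=\lim_n\varphi(X^n)/n$ exists, lies within $O(1)$ of $\varphi$, and meets the hypotheses of Lemma 1. So it is a valuation.

Given $(X,Y,\ell)\in\mathcal R$, multiply in order the triple for $(0,X^n)$, then $n$ copies of $(X,Y,\ell)$, then the triple for $(Y^n,0)$. Both resulting problems equal $X^nY^n$. Therefore $n(\ell-\eta)\le\varphi(X^n)-\varphi(Y^n)+O(1)$. Divide by $n$ and take the limit. □

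*Proof of Theorem 2.* We treat the two support cases separately and then finish them together.

*Full support.* Let $\mathcal R$ consist of the triples $(X_i,X_j,\log(\rho_i/\rho_j))$ from all predictions. Lemma 4 applies with $\eta=2\varepsilon$ and $B=\varepsilon$. Using both orders of $i,j$ shows that the model tracks $\Phi$. Theorem 1 then gives (a).

Under Axiom 3, taking $Y=0$ also gives

$$\Big|\Phi\Big(\bigoplus_iX_i\Big)-\log\sum_ie^{\Phi(X_i)}\Big|\le6\varepsilon. \tag{7}$$

Applying this to $[2^n]$ for large $n$ shows that $\Phi([2])=\log2$.

*Some prediction has a zero.* Assume Axiom 3. Write $X\unrhd Y$ if some prediction contains both and gives $X$ positive probability. Write $X\rhd Y$ if it also gives $Y$ probability zero.

Any two problems are comparable under $\unrhd$. By Axiom 2 these relations can be multiplied, and a product is strict if either factor is. Multiplying by one-item menus shows that they are invariant under shifts. Axiom 1 forbids $X\rhd Y$ when $X\preceq Y$.

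Take $Z_1\rhd Z_2$, and choose $n,k\ge1$ with $Z_1\preceq[k]+n$ and $-n\preceq Z_2$. Then $-n\unrhd[k]+n$ is impossible. It would give $Z_1+(-n)\rhd Z_2([k]+n)$, although

$$Z_1+(-n)\preceq[k]\preceq Z_2([k]+n).$$

Axiom 3 for the menu $(n,\dots,n,-n)$ therefore gives $n\rhd-n$. So $B\rhd0$, where $B=2n$. This excludes $0\unrhd B$, which would give $B\rhd B$. Axiom 3 for the menus $(0,\dots,0,B)$ then gives $B\unrhd[l]$ for every $l$.

Let $\mathcal R$ consist of the triples $(X,Y,\ell)$ with $X\unrhd Y+\ell$. Condition 1 of Lemma 4 holds with $\eta=0$. Condition 2 follows on multiplying by $B\rhd0$.

For condition 3, choose $c,l$ with $-c\preceq X\preceq[l]+c$. If $X\unrhd t$, then $X+B\unrhd[l]+t$, so condition 2 gives $t\le2B+c$. If $t\unrhd X$, it gives $t\ge-B-c$. Thus there is a largest integer $t$ with $X\unrhd t$, and $t+1\unrhd X$. The required triples are $(X,0,t)$ and $(0,X,-t-1)$.

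Lemma 4 gives a valuation $\Phi$ such that only its maximizers receive positive probability. The triples $(1,0,1)$ and $(0,1,-1)$ give $\Phi(1)=1$. Since $\Phi([l])\le B$ for every $l$, we have $\Phi([2])=0$.

If $\Phi(X)\ge\Phi(Y)$, only the last item of $(X,Y,X+1)$ can be chosen. Axiom 3 then gives $\Phi(X\oplus Y)\le\Phi(X)+1$.

*The mixture is a single point.* In both cases, $\Phi\neq0$ and

$$\Phi(X\oplus Y)\le\max\{\Phi(X),\Phi(Y)\}+O(1).$$

Write $\Phi=\int V_\omega\,d\mu$. Apply the bound to $X^n,Y^n$ and let $n\to\infty$ to get

$$\int\max\{V_\omega(X),V_\omega(Y)\}\,d\mu\le\max\Big\{\int V_\omega(X)\,d\mu,\ \int V_\omega(Y)\,d\mu\Big\}.$$

So $V_\omega(X)-V_\omega(Y)$ cannot take both signs on the support of $\mu$.

Suppose the support had two points. Some $Z$ has different values at them, and multiplying it by a power of $U$ makes both values positive. Choose $l/m$ strictly between these values. Then $X=Z^m$ and $Y=U^l$ give a contradiction.

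Hence $\mu$ has one atom. Since $cV_{\theta,\tau,\gamma}=V_{c\theta,c\tau,\gamma/c}$ for $c>0$, the valuation $\Phi$ is a single recursion. The value of $\Phi([2])$ gives $\tau=1$ in the first case and $\tau=0$ in the second. This proves (b).

*The chance parameter.* Apply Axiom 4 with $X=U^n$, and let $v=\Phi(U)>0$. The values of the two calls differ by $\gamma^{-1}\log\cosh(\gamma nv)$ for finite $\gamma\ne0$, and by $\pm nv$ for infinite $\gamma$. This difference must have magnitude at most $3\varepsilon$ in the first case and must vanish in the second. Letting $n\to\infty$ forces $\gamma=0$. □

### 3.2. Inverse Optimal Control

Ziebart et al. (2010) estimate a policy by maximizing causal entropy subject to matching feature expectations. Theorem 2 shows that this recovers any consistent agent with full support, and bounds the error for a nearly consistent one.

**Corollary 1.** *Let the policy $P$ follow a full-support model satisfying Axioms 1–4, in a problem with at most $T$ choice nodes on any path. Let $\hat P$ maximize causal entropy subject to $E_{\hat P}[f]=E_P[f]$. Then*

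$$\mathrm{KL}(P\,\|\,\hat P)\le T\varepsilon^2/2.$$

*Proof.* The constraint is met by a policy with full support. So $\hat P=P_{\hat\theta}$ for some $\hat\theta\in\mathbb R^d$ (Ziebart et al., 2010, Theorem 1). With $\theta$ from Theorem 2, Equation 4 gives

$$\mathrm{KL}(P\|\hat P)=H(\hat P)-H(P)=\mathrm{KL}(P\|P_\theta)-\mathrm{KL}(\hat P\|P_\theta).$$

At each choice node, the log-ratio of $P$ to $P_\theta$ has range at most $2\varepsilon$. By Hoeffding's lemma, the divergence at that node is at most $(2\varepsilon)^2/8$. The chain rule completes the proof. □

These results include partially observed systems. They also apply to each player of a turn-based game who treats the other players' moves as chance nodes with their true probabilities.

### 3.3. Comparing Environments

Thermodynamic entropy can be defined by which states are convertible into which (Lieb & Yngvason, 1999). Related dualities appear in Strassen (1988) and, in the form used below, in Fritz (2017). Our classification gives causal entropy a meaning of the same kind.

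Add to E1–E4 and swaps one edit expressing indifference to risk:

$$\langle\tfrac12:XX,\ \tfrac12:YY\rangle\ \longleftrightarrow\ XY.$$

Call the resulting preorder $\sqsubseteq^*$. Let $H_X(c)$ be the maximum causal entropy in $X$ subject to $E[f]\ge c$, or $-\infty$ if that constraint is infeasible.

**Theorem 3.** *There are nonnegative integers $l_n=o(n)$ with $X^n\sqsubseteq^*Y^nU^{l_n}$ if and only if $H_X(c)\le H_Y(c)$ for all $c\in\mathbb R^d$.*

*Proof.* Causal entropy is concave and continuous on the polytope of achievable trajectory distributions. So $\{(c,h):h\le H_X(c)\}$ is closed, convex, and downward closed. Its support function in the direction $(\theta,\tau)\ge0$ is $V_{\theta,\tau,0}(X)$. The entropy condition is therefore equivalent to

$$V_{\theta,\tau,0}(X)\le V_{\theta,\tau,0}(Y)\quad\text{for all }\theta\ge0,\ \tau\ge0. \tag{8}$$

These valuations respect the new edit, so convertibility implies Equation 8.

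For the converse, the new edit is invariant under shifts of the leaves, so the product respects $\sqsubseteq^*$. Sections 2.4 and 2.5 therefore apply with $\sqsubseteq^*$ in place of $\sqsubseteq$. Each extreme normalized valuation is some $V_\omega$, and the new edit with $U$ and $0$ forces $\gamma=0$. So Equation 8 implies $\Phi(X)\le\Phi(Y)$ for every valuation respecting $\sqsubseteq^*$.

On the corresponding group, $q(g)=\inf\{l/m:\ l\in\mathbb Z,\ m\ge1,\ mg\le lU\}$ is finite and sublinear. Take an additive $\Phi\le q$ with equality at $X-Y$. It is monotone, so $q(X-Y)\le0$.

Thus for each $\eta>0$ there are $m\ge1$, $l\ge0$, and $Z$ with $l/m<\eta$ and $X^mZ\sqsubseteq^*Y^mU^lZ$. Reusing $Z$ gives

$$X^{mr}Z\sqsubseteq^*Y^{mr}U^{lr}Z\quad\text{for all }r.$$

By Equation 2, removing $Z$ and converting fewer than $m$ leftover copies costs a bounded number of further factors $U$. The smallest admissible $l_n$ is therefore at most $\eta n+O(1)$, for every $\eta>0$. □

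In particular, two environments with the same function $H_X$ are interchangeable over many repetitions, however differently their decisions and observations are arranged.

## 4. Conclusion and Future Work

We showed that additivity and monotonicity force soft Bellman recursions, up to mixture. Two further axioms select maximum causal entropy or exact optimality, and this conclusion survives bounded violations of the axioms.

The results concern finite problems with known probabilities and perfect recall. The axioms range over all such problems, and we give no rate for agents that obey them only up to a given size. Like every logit rule, the full-support models treat duplicate actions as distinct. Allowing E4 to merge them would leave only $\tau=0$ in Theorem 1.

Lemma 2 makes no use of what a node represents. It may therefore also help to classify valuations with adversarial moves or ambiguous probabilities.
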